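# Instance-Optimal Best Arm Identification in Logarithmic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification (BAI) when $n$ arms arrive in a stream and every stored bit is counted. Jin, Huang, Tang and Xiao obtained a nearly instance-optimal number of pulls with one arm in memory and $O(\log\frac1\Delta)$ passes, where $\Delta$ is the smallest gap. Their algorithm also records which arms have been eliminated, which takes up to $n$ bits. So do the recent offline algorithms that attain the optimal gap-entropy bound.

We show that this record is unnecessary. Our algorithm finds the best arm with probability at least $1-\delta$ using
$$O\big(H(\log\tfrac1\delta+\mathrm{Ent})+\Delta^{-2}\log\log\tfrac1\Delta\big)$$
pulls in expectation, where $H$ is the sum of the inverse squared gaps and $\mathrm{Ent}$ is the gap entropy. This is the optimal bound for algorithms with unlimited memory. The algorithm knows no gap and pulls only the arriving arm. It makes $O(\log\frac1\Delta)$ passes and stores $O(\log\frac n\Delta+\log\log\frac1\delta)$ bits, that is, a constant number of words.

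## 1 Introduction

In best arm identification, a learner samples from several unknown distributions and must name the one with the largest mean. An efficient learner spends little on clearly inferior arms and much on close contenders. The usual way to do this is to keep a shortlist and prune it as the estimates improve.

The streaming model of Assadi and Wang (2020) addresses collections too large to keep at hand. It limits the number of stored arms, but notes about the arms are usually free. In the hiring example of Jin et al. (2021), the employer interviews one candidate at a time and still keeps a file on all of them. We ask whether optimal exploration needs the file.

**(Problem) Streaming BAI with bounded total memory.** There are $n\ge2$ arms with rewards in $[0,1]$ and unknown means $\mu_i$. The best arm $*$ is unique. Each pass presents the arms in the same arbitrary order, and only the arriving arm can be pulled. Given $n$ and $\delta$, the algorithm must return $*$ with probability at least $1-\delta$. Its memory is the number of bits it retains, including indices, counters and estimates. Fresh coin tosses are free. We replace a reward $x$ by a Bernoulli$(x)$ bit, so sums of rewards are integers.

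Let $\Delta_i=\mu_*-\mu_i$ and $\Delta=\min_{i\ne*}\Delta_i$. For $l\ge0$, let $G_l=\{i:2^{-l-1}<\Delta_i\le2^{-l}\}$, and define
$$H_l=\sum_{i\in G_l}\Delta_i^{-2},\qquad H=\sum_lH_l,\qquad \mathrm{Ent}=\sum_{l:H_l>0}\frac{H_l}{H}\ln\frac{H}{H_l}.$$
Our target is the gap-entropy bound
$$\Psi=H\Big(\ln\frac1\delta+\mathrm{Ent}\Big)+\Delta^{-2}\ln\ln\frac{e^e}{\Delta}.$$
A *word* has $O(\log\frac n\Delta+\log\log\frac1\delta)$ bits, the size of a counter that can count to $\Psi$.

| Algorithm | Pulls | Stored information | Passes |
|---|---|---|---|
| Jin et al. (2021) | $O\big(\sum_{i\ne*}\Delta_i^{-2}\log(\frac1\delta\log\frac1{\Delta_i})\big)$ | set of remaining arms | $O(\log\frac1\Delta)$ |
| Karpov and Wang (2025), $\Delta$ known, $\delta$ constant | $H\cdot\mathrm{polylog}(n)$ | $O(\log n)$ statistics | $O(\log n)$ |
| Aronow et al. (2026), Yao et al. (2026) | $O(\Psi)$ | set of remaining arms | offline |
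| **This paper** | $O(\Psi)$ | $O(1)$ words | $O(\log\frac1\Delta)$ |

*Table 1: Algorithms for BAI. The pass bounds in the first and last rows are expectations conditioned on a success event of probability at least $1-\delta$.*

### 1.1 State of the Art

**Streaming BAI.** Jin et al. (2021) find an $\varepsilon$-best arm in one pass with the optimal number of pulls. They combine this routine with the elimination scheme of Karnin et al. (2013) to obtain the first row of Table 1. Karpov and Wang (2025) avoid storing the remaining arms by repeating the earlier tests in every pass. They need to know $\Delta$, and they lose polylogarithmic factors. Assadi and Wang (2024) show that an algorithm with $O(n/\Delta^2)$ expected pulls and $o(n/\log^3\frac1\Delta)$ stored arms needs $\Omega(\log\frac1\Delta/\log\log\frac1\Delta)$ passes in the worst case.

**Unlimited memory.** Chen and Li (2016) conjectured that $\Psi$ describes the complexity of BAI. After progress by Chen et al. (2017), the conjecture was proved by Aronow, Kallus and Lopatto (2026) and by Yao, Zhao and Zhou (2026). Consider unit-variance Gaussian arms with means in $[0,1]$, and let $\delta<0.1$. They show that every $\delta$-correct algorithm needs $\Omega(H(\ln\frac1\delta+\mathrm{Ent}))$ expected pulls on every instance, averaged over the orders of the arms. They also give algorithms with $O(\Psi)$ expected pulls. The last term of $\Psi$ cannot be removed even for two arms (Farrell, 1964).

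### 1.2 Our Contributions

**Theorem 1.** *For every $\delta\in(0,0.1)$, there is a streaming algorithm that returns the best arm with probability at least $1-\delta$ and satisfies the following on every instance and every order.*

1. *The expected number of pulls is $O(\Psi)$.*
2. *The expected peak memory is $O(\log\frac n\Delta+\log\log\frac1\delta)$ bits.*
3. *The expected number of passes is $O(\log\frac2\Delta+\delta\log n)$. It is $O(\log\frac2\Delta)$ conditioned on an event of probability at least $1-\delta$ on which the answer is correct.*

Compared with Jin et al. (2021), the $n$-bit record is replaced by a constant number of words. The sample bound is never worse in order, and it can be better by a factor $\log\log\frac1\Delta$. Compared with the offline results, the theorem shows that the optimal bound needs neither random access nor per-arm memory. Our proof does not use those results.

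**Remark.** Theorem 1 also holds in the Gaussian model of the lower bound. Replace each reward $x$ by $\mathbf 1\{x\ge\frac12\}$. Every gap is multiplied by a number in $[\frac14,\frac12]$, so the arms of $G_l$ move to groups $l+1$ and $l+2$. Gibbs' inequality with weights $(H_{j-1}+H_{j-2})/2H$ shows that $\Psi$ grows by at most a constant factor.

Section 2 obtains the sample and memory bounds with $O(\log\frac n\Delta)$ passes. Section 3 reduces the number of passes. We make no attempt to optimize constants.

## 2 Logarithmic-Memory Algorithm for BAI

### 2.1 High Level Overview

The algorithm keeps a *champion* $a$ and an estimate $\theta$ of its mean. At level $k$ it works at accuracy $\varepsilon_k=2^{-k}$. Since it has no shortlist, it tests each arm again from the coarsest accuracy.

Doing this for every arm at every level is too costly. Suppose most arms have constant gap and $H_l\approx n/L$ for $1\le l\le L=\frac14\log_2n$. For constant $\delta$ we have $\Psi=O(n\log L)$, whereas one full pass per level costs $nL$. We use three ideas to avoid such losses.

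1. **One bit per level.** A number $h_j$ tracks $4^j$ times the number of contenders at level $j$. It is either multiplied by 8 or divided by 4 from one level to the next. The whole sequence therefore fits in a word. It tells us how to divide the error probability among the levels.
2. **Subsampling.** A level that takes a fraction $p$ of the budget examines only about a fraction $p$ of the arms. It will usually miss the best arm. However, either it probably finds an adequate champion, or it captures the best arm itself with probability $\Omega(p)$. Captures happen $O(1)$ times in expectation, which limits the budget wasted on poor champions.
3. **Paying only for near misses.** The champion is verified each time the budget grows, and a union bound over all verifications would be too costly. We tighten the confidence only after a verification leaves exactly one rival. A wrong answer is much less likely than this outcome, so the errors can be charged to it.

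### 2.2 The Algorithm

Fix $\eta=2^{-24}$. Until the proof of Theorem 1 we assume $\delta\le\eta$. Define
$$\Lambda=\ln\frac1\delta,\qquad \ell_k=\ln\frac{(k+2)^2}{\eta},\qquad \phi_B(x)=x\ln\Big(e+\frac Bx\Big),\quad \phi_B(0)=0.$$
We use one result on bandits as a black box.

**Proposition 1** (Jin et al., 2021, Algorithm 1 and Theorem 1). *For $\varepsilon\in(0,1]$ and $\gamma\in(0,\frac12]$, there is a one-pass routine $\mathrm{Select}(\varepsilon,\gamma)$ that pulls only the arriving arm and has the following guarantee. On any stream of $m$ arms it makes $O(m\varepsilon^{-2}\ln\frac1\gamma)$ expected pulls. With probability at least $1-\gamma$, it returns an arm whose mean is within $\varepsilon$ of the largest mean in that stream.*

The routine does not use $m$. It stores an index, two empirical means and a few counters.

The state of our algorithm consists of $a$, $\theta$, a budget $B$, a level $k$, a counter $r$ and a *profile* $h_0,\dots,h_k$. The profile satisfies $h_{j+1}\in\{8h_j,h_j/4\}$ and is stored as $k$ bits. All real-valued parameters are recomputed from the state. There are five subroutines, and each always uses fresh pulls.

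**Measure$(i)$** returns the mean of $\lceil4^k\ell_k\rceil$ pulls of arm $i$. It takes one pass.

**Screen$(\theta,\gamma)$** tests the arriving arm at levels $j=0,\dots,k$. Level $j$ takes $\lceil4^j(\ln(e+B/h_j)+\ln\frac1\gamma)\rceil$ pulls and drops the arm if their mean is below $\theta-3\varepsilon_j$. An arm that passes all levels *survives*.

**Sweep$(p)$** makes one pass. It selects each arm independently with probability $p$ and applies Screen$(\theta,\eta)$ to it.

**Improve$(p)$** sets $\theta\leftarrow\mathrm{Measure}(a)$. It then runs Sweep$(p)$ and hands each survivor, while that arm is still present, to $\mathrm{Select}(\varepsilon_k,\eta)$. If there is a survivor, let $b$ be the output of Select and let $\theta'=\mathrm{Measure}(b)$. If $\theta'>\theta+2\varepsilon_k$, it sets $(a,\theta)\leftarrow(b,\theta')$.

**Verify** sets $\gamma=\delta/r^2$ and lets $\theta$ be the mean of $\lceil4^k(\ell_k+\Lambda)\rceil$ pulls of $a$. Let $k'$ be the least integer above $k$ with $4^{k'}\ln\frac1\gamma\ge B$. Verify then makes one pass.

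- Each arm other than $a$ goes through Screen$(\theta,\gamma)$.
- A survivor takes extra tests $j=k+1,\dots,k'$. Test $j$ uses $\lceil4^j\ln\frac1\gamma\rceil$ pulls and drops the arm if their mean is below $\theta-3\varepsilon_k$. An arm that is never dropped is a *rival*.
- After each arm, the pass is abandoned if there are two rivals or if the dropped arms have used more than $B$ pulls in total.
- If the pass is not abandoned and there is no rival, the algorithm returns $a$. If it is not abandoned and there is one rival, $r$ increases by one.

> **Algorithm 1: Log-Space BAI**
>
> 1. Set $k\leftarrow0$, $a\leftarrow1$, $r\leftarrow1$, $h_0\leftarrow n\lceil\ell_0\rceil$ and $B\leftarrow2^{11}h_0\lceil\Lambda\rceil$.
> 2. While $S:=\sum_{j\le k}\phi_B(h_j)+4^k\Lambda$ is at most $B/9$, do one *step*:
>    - Let $p$ be the least power of two with $p\ge\min\{1,\eta^{-5}\phi_B(h_k)/B\}$.
>    - Run Improve$(p)$.
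>    - Run Sweep$(p)$, and let $Z$ be its number of survivors.
>    - If $32\cdot4^k(Z+\ell_k)\le ph_k$, set $h_{k+1}\leftarrow h_k/4$. Otherwise set $h_{k+1}\leftarrow8h_k$.
>    - Set $k\leftarrow k+1$.
> 3. Run Improve$(1)$ and then Verify.
> 4. Set $B\leftarrow1024B$ and go to Line 2.
>
> *Cutoff rule.* If the screening in any Sweep$(p)$ exceeds $DpB$ pulls, erase the state and start a new *run* at Line 1.

Here $D$ is an absolute constant fixed in Lemma 5. One execution of Lines 2–4 is an *epoch*.

### 2.3 The Analysis

**Theorem 2.** *Algorithm 1 errs with probability at most $14\delta$. In expectation it uses $O(\Psi)$ pulls, $O(\log\frac n\Delta)$ passes and a peak memory of $O(\log\frac n\Delta+\log\Lambda)$ bits.*

**Proposition 2** (Hoeffding and Chernoff bounds). *Let $Y$ be a sum of $m$ independent variables in $[0,1]$, and let $\mathbb EY\le\nu$. For $x>0$, each of $\Pr(Y-\mathbb EY\ge mx)$ and $\Pr(\mathbb EY-Y\ge mx)$ is at most $e^{-2mx^2}$. Moreover, $\Pr(Y>2\nu+t)\le e^{-t}$ for $t\ge0$, and $\Pr(Y\ge t)\le(e\nu/t)^t$ for $t\ge\nu$.*

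The function $\phi_B$ is increasing, concave and subadditive. For $c\ge1$ it satisfies
$$x\le\phi_B(x)\le x+\sqrt{Bx},\qquad\phi_B(cx)\le c\,\phi_B(x),\qquad\phi_B(x/c)\le\frac{1+\ln c}{c}\,\phi_B(x).\tag{1}$$
In particular, $\phi_B(x/4)\le0.6\,\phi_B(x)$ and $\phi_{1024B}(x)\le8\,\phi_B(x)$.

**Property 1.** *We always have $S\le B$ and $h_k\ge4^k\ell_k$. At the start of an epoch, $S\le B/128$. Every sweep has $p\ge\phi_B(h_k)/B$.*

Indeed, initially $S\le9h_0\lceil\Lambda\rceil\le B/128$. A step multiplies $S$ by at most 9, and Line 4 multiplies it by at most 8. Both branches of a step give $h_{k+1}\ge8\cdot4^k\ell_k\ge4^{k+1}\ell_{k+1}$. The bound on $p$ follows from $\phi_B(h_k)\le B$.

Every epoch thus contains a step. Hence each level has at most one verification, and $r\le k+1$.

For an integer $j$, let $M_j(a)$ be the number of arms with $\mu_i\ge\mu_a-2^{-j}$. It equals $n$ for $j\le0$. The profile *covers* $a$ if $h_j\ge4^jM_{j-1}(a)$ for all $j\le k$. We also define $u_j=\sum_l2^{-|j-l|}H_l$, so that $u_j\le H$ and $\sum_ju_j\le3H$.

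**Lemma 1.** *Suppose $\sum_{j\le k}h_j\le B$ and $\gamma\le\eta$. For $j\le k$, the following hold when $\mathrm{Screen}(\theta,\gamma)$ is applied to all arms.*

*(a) An arm with $\mu_i\ge\theta-2\varepsilon_j$ passes levels $0,\dots,j$ with probability at least $1-\gamma$.*

*(b) If $\theta\ge\mu_*-7\varepsilon_k$, the expected number of suboptimal arms reaching level $j$ is $O(u_j/4^j)$.*

*(c) If $\theta\ge\mu_a-\varepsilon_k$ and the profile covers $a$, the expected number of arms reaching level $j$ is $O(h_j/4^j)$.*

*(d) Each arm is pulled $O\big(4^k(\ln(e+B/h_k)+\ln\frac1\gamma)\big)$ times.*

*Proof.* At level $s$, a deviation of $\varepsilon_s$ in a given direction has probability at most $\gamma h_s/B$. Summing over $s$ gives (a). It also follows that an arm with $\mu_i\le\theta-4\varepsilon_s$ passes level $s$ with probability at most $\gamma$.

In (b), this applies to $i\in G_l$ at every level $s\ge l+5$. Since $|G_l|\le4^{-l}H_l$, the expected number is at most
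$$\sum_l4^{-l}H_l\,\gamma^{\max\{0,\,j-l-5\}}=O(u_j/4^j).$$

For (c), fix an arm $i$ and let $t\ge0$ be least with $\mu_i\ge\mu_a-\varepsilon_{j-4-t}$. If $t\ge1$, then $\mu_i<\mu_a-8\varepsilon_{j-t}$. The arm then passes each of the levels $j-t,\dots,j-1$ with probability at most $\gamma$. So the expected number is at most $\sum_{t\ge0}\gamma^tM_{j-4-t}(a)$. With $s=\max\{0,j-3-t\}$, covering gives
$$M_{j-4-t}(a)\le h_s/4^s\le16^{3+t}h_j/4^j,$$
and the series is $O(h_j/4^j)$.

For (d), use $h_s\ge8^{s-k}h_k$ and sum over $s\le k$. ∎

A measurement at level $k$ is *accurate* if its error is at most $\varepsilon_k$. A call to Measure is inaccurate with probability at most $e^{-\ell_k}$. The measurement in Verify is inaccurate with probability at most $\delta e^{-\ell_k}$. Note that $\sum_ke^{-\ell_k}\le2\eta/3$.

The extra tests drop an arm with $\mu_i\ge\theta-2\varepsilon_k$ with probability at most $\sum_{t\ge1}\gamma^{2\cdot4^t}\le\gamma$. Together with Lemma 1(a), this gives
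$$\mu_i\ge\theta-2\varepsilon_k\quad\Longrightarrow\quad\Pr(\text{the tests of Verify drop }i)\le2\gamma.\tag{2}$$
When analyzing Verify, we draw the tests of all arms in advance. They are independent given $\theta$.

*Proof of correctness of Algorithm 1.* Consider a verification with $a\ne*$ and accurate $\theta$, and condition on the history up to that measurement. Let $E$ be the event that all arms other than $a$ and $*$ are dropped, using at most $B$ pulls in total.

A wrong answer requires both $E$ and the dropping of $*$. By (2), this has probability at most $2\gamma\Pr(E)$. If $E$ holds and $*$ is not dropped, then $r$ increases. This has probability at least $\Pr(E)/2$. Therefore
$$\Pr(\text{wrong answer})\le\frac{4\delta}{r^2}\Pr(r\text{ increases}).$$
Within a run, $r$ increases from each value at most once. Summing over the verifications, and allowing for inaccurate measurements, a run errs with probability at most $4\delta\sum_{r\ge1}r^{-2}+\eta\delta\le7\delta$. By Lemma 5 in Appendix A, the expected number of runs is at most 2. ∎

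For the resource bounds, we show that an epoch costs $O(B)$ pulls. We then show that it is very likely to be the last epoch once $B$ exceeds a random threshold with mean $O(\Psi)$. Appendix A gives the full proof.

## 3 Reducing the Number of Passes

### 3.1 High Level Overview

When $\Delta\le n^{-c}$ for a constant $c>0$, Algorithm 1 already makes $O(\log\frac1\Delta)$ passes. For larger gaps, only the first $c\log_2n$ levels matter. At these levels we can afford to measure $\sqrt n$ arms at full accuracy.

This helps in two ways. We can start from a champion that few arms beat. We can also compute about $\sqrt{\log n}$ bits of the profile in one pass, using that many counters of $O(\sqrt{\log n})$ bits each. We first try to finish within about $\sqrt{\log n}$ levels. If that fails, then $\Delta$ is probably small enough to pay for the $O(\sqrt{\log n})$ passes needed to reach level $c\log_2n$.

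### 3.2 The Algorithm

Assume that $n$ exceeds a sufficiently large absolute constant. Let $\beta=\lfloor\frac1{10}\sqrt{\log_2n}\rfloor$ and $\kappa\in\{\beta,\beta^2\}$, so that $2^\kappa\le n^{0.01}$. A *fine measurement* is the mean of $\lceil4^\kappa(2\ln n+\Lambda)\rceil$ fresh pulls. Write $m_j=h_j/4^j$.

A *census* at level $k$ is one pass that selects each arm with probability $\rho=2^{5\beta}/m_k$ and measures it finely. For each $j$ with $k\le j<\min\{k+\beta,\kappa\}$, it counts the number $Z_j$ of estimates that are at least $\theta-3\varepsilon_j$. Each counter stops at $2^{6\beta}$.

> **Algorithm 2: Fast$(\kappa)$**
>
> 1. Finely measure arm 1, and each other arm with probability $n^{-1/2}$. Let $a$ be the arm with the largest estimate, and let $\theta$ be that estimate. Set $k\leftarrow0$, $h_0\leftarrow n$ and $B\leftarrow2^{11}n\lceil\Lambda\rceil$.
> 2. While $k<\kappa$ and $S':=\sum_{j\le k}(\phi_B(h_j)+\Lambda h_j)$ is at most $B/9$:
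>    - If no counter $Z_k$ is stored, replace the counters by a new census.
>    - If $Z_k\le\rho m_k/32$, where $\rho$ is the rate of the latest census, set $h_{k+1}\leftarrow h_k/4$. Otherwise set $h_{k+1}\leftarrow8h_k$.
>    - Set $k\leftarrow k+1$.
> 3. Erase the counters. Apply Screen$(\theta,\delta)$ to every arm and hand the survivors to $\mathrm{Select}(\varepsilon_k,\delta)$. If it outputs an arm $b$, let $\theta'$ be a fine measurement of $b$. If $\theta'>\theta+2\varepsilon_\kappa$, set $(a,\theta)\leftarrow(b,\theta')$.
> 4. If $k<\kappa$, set $B\leftarrow1024B$ and go to Line 2.
> 5. Apply Screen$(\theta,\delta)$ to every arm other than $a$. Return $a$ if none survives. Otherwise give up.

**Theorem 3.** *Fast$(\kappa)$ returns a wrong arm with probability at most $2\delta$. It uses $O(\log n+\log\Lambda)$ bits, $O(\Psi)$ expected pulls and $O(\kappa/\beta+\log\frac2\Delta)$ expected passes. There is an event $F_\kappa$ of probability at most $2\delta$ such that, if $\Delta\ge2^{-\kappa/2}$, the probability of giving up outside $F_\kappa$ is at most $2/n$.*

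Appendix B contains the proof.

*Proof of Theorem 1.* For bounded $n$, use Algorithm 1. Otherwise run Fast$(\beta)$, Fast$(\beta^2)$ and Algorithm 1 independently in this order, and stop at the first answer. The bounds on pulls and memory follow from Theorems 2 and 3.

Let $\mathcal E$ be the event that the answer is correct and neither $F_\beta$ nor $F_{\beta^2}$ occurs. Then $\Pr(\mathcal E)\ge1-22\delta$. The three stages use, in expectation, $O(\log\frac2\Delta)$ passes plus $O(1)$, $O(\beta)$ and $O(\log n)$ passes respectively.

If $\Delta<2^{-\beta/2}$, then $\beta=O(\log\frac1\Delta)$. Otherwise the second stage is reached outside $F_\beta$ with probability at most $2/n$. Likewise, if $\Delta<2^{-\beta^2/2}$, then $\log n=O(\log\frac1\Delta)$. Otherwise the third stage is reached outside $F_{\beta^2}$ with probability at most $2/n$.

The expected number of passes given $\mathcal E$ is therefore $O(\log\frac2\Delta)$. The events $F_\kappa$ add $O(\delta\log n)$ to the unconditional expectation. Finally, run all stages with a power of two in $[\eta\delta/2,\eta\delta]$ in place of $\delta$. ∎

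## 4 Additional Related Work

**Instance-dependent arm selection.** Karnin et al. (2013) and Jamieson et al. (2014) proved bounds with an iterated logarithm for each arm. Several parts of our analysis have precedents in later work:

- Allocating error in proportion to the cost of a level comes from Chen and Li (2016) and Chen et al. (2017). The latter also use geometrically growing budgets.
- Our counting sweep resembles the fraction test of Chen and Li (2015).
- Bounds on many simultaneous premature eliminations, as in Lemma 6, appear in Aronow et al. (2026) and Yao et al. (2026).
- Yao et al. impose a summable confidence penalty only when few arms remain. Our counter $r$ serves a similar purpose without a stored set.

**Instance-independent arm selection.** Even-Dar et al. (2002) gave the $O(n\varepsilon^{-2}\log\frac1\delta)$ bound for an $\varepsilon$-best arm. Streaming versions are due to Assadi and Wang (2020), Falahatgar et al. (2020) and Jin et al. (2021). Testing an arriving arm in rounds of growing size follows this line of work.

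**Regret minimization with little memory.** Liau et al. (2018) retest arms against a stored estimate using $O(1)$ words, at the price of a factor $\log(\Delta_i/\Delta)$ for arm $i$. Our subsampling removes the corresponding loss for identification. Agarwal et al. (2022) study the trade-off between regret and passes. Huang et al. (2026) study the trade-off between bits of memory and batches.

## 5 Conclusion

The optimal instance-dependent sample complexity of BAI can be attained by an algorithm that reads the arms in a fixed order and keeps a constant number of words. It matches the pass bound of the earlier streaming algorithm that remembers every elimination. We leave open whether the same is possible for the top $k$ arms.

## Appendix A. Proof of the Resource Bounds for Algorithm 1

We analyze an *uncut run*, which ignores the cutoff rule. An actual run is an initial segment of an uncut run. Constants in $O(\cdot)$ may depend on $\eta$, but never on the constant $A$ introduced below. Since $n-1\le H\le n\Delta^{-2}$ and at most $1+\log_2\frac1\Delta$ groups are nonempty,
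$$n\Lambda/2\le\Psi=O(n\Lambda\Delta^{-3}).\tag{3}$$

**Lemma 2.** *If $B\ge\Psi$, then $\sum_l\phi_B(H_l)$ and $\sum_j\phi_B(u_j)$ are both $O(\sqrt{B\Psi})$.*

*Proof.* We have $e+B/H_l\le(H/H_l)(e+B/H)$. Hence the first sum is at most $H\,\mathrm{Ent}+\phi_B(H)\le2\sqrt{B\Psi}$. For the second sum, use subadditivity and $\phi_B(2^{-t}x)\le(1+t)2^{-t}\phi_B(x)$. ∎

A call to Improve is *successful* if its measurements are accurate and it ends with $\Delta_a\le6\varepsilon_k$. In that case $\theta\ge\mu_*-7\varepsilon_k$. The call is a *capture* if it changes the champion from a suboptimal arm to $*$. With accurate measurements, a change of champion strictly increases $\mu_a$.

**Lemma 3.** *Given any history, a call to $\mathrm{Improve}(p)$ satisfies*
$$\Pr(\text{unsuccessful})\le4\eta+\mathbf 1\{p<1\}\,\frac{2}{p\eta^4}\Pr(\text{capture}).$$

*Proof.* If $\Delta_a\le6\varepsilon_k$ at the start, only an inaccurate measurement can make the call unsuccessful. So assume $\Delta_a>6\varepsilon_k$.

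Call an arm good if $\Delta_i\le\varepsilon_k$, and let $\nu\ge1$ be the number of good arms. Given an accurate $\theta$, a selected good arm survives with probability at least $1-\eta$, by Lemma 1(a). The stream of survivors does not depend on the pulls of Select, so Proposition 1 applies to it.

**Case 1: $p=1$ or $p\nu\ge2\ln\frac1\eta$.** Given an accurate $\theta$, some good arm survives except with probability $\eta$. Thus, except with probability $4\eta$, both measurements are accurate and $\Delta_b\le2\varepsilon_k$. The final champion then has mean at least $\mu_b-4\varepsilon_k$, and the call is successful.

**Case 2: $p\le\frac12$ and $p\nu<2\ln\frac1\eta$.** The probability that $*$ is the only selected good arm is
$$p(1-p)^{\nu-1}\ge pe^{-2p\nu}\ge p\eta^4.$$
Suppose in addition that $*$ survives, Select succeeds and both measurements are accurate. Then $b=*$, and $b$ replaces $a$. Hence $\Pr(\text{capture})\ge p\eta^4/2$, and the right side of the claim is at least 1. ∎

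A *mistake* is an inaccurate measurement, or a counting sweep with accurate $\theta$ and $Z+\ell_k\le pM_k(a)/2$. When $\theta$ is accurate, each arm counted by $M_k(a)$ contributes to $Z$ independently with probability at least $p(1-\eta)$. Thus $\mathbb Ee^{-Z}\le e^{-pM_k(a)/2}$, and by Markov's inequality the sweep is a mistake with probability at most $e^{-\ell_k}$.

Each level has at most five measurements and one counting sweep. So, given any history, the expected number of future mistakes is at most $4\eta$. Let $X$ be the total number of mistakes in the uncut run.

**Lemma 4.** *Until the first mistake, the profile covers the champion. After $x$ mistakes, $h_l\ge16^{-x}H_l/4$ for every $l\le k$.*

*Proof.* If a step at level $l$ contains no mistake and decreases the profile, then
$$h_{l+1}\ge4^{l+1}\cdot2(Z+\ell_l)/p\ge4^{l+1}M_l(a).$$
A step that increases the profile doubles $h_l/4^l$. Also, $M_j(a)$ is nonincreasing in both $j$ and $\mu_a$. Since $h_0\ge n$, the first claim follows by induction.

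For the second claim, note that $M_l(a)\ge M_l(*)$ for every $a$. A step with a mistake divides $h_l/4^l$ by at most 16. The same induction gives $h_l\ge16^{-x}4^lM_{l-1}(*)$. Finally, $4^lM_{l-1}(*)\ge4^l|G_l|\ge H_l/4$. ∎

**Lemma 5.** *For a sufficiently large absolute constant $D$, a run is cut off with probability at most $\frac12$. Given any history, an epoch of an actual run makes $O(B)$ expected pulls.*

*Proof.* Consider a sweep that starts before the first mistake. Its screening cost is a sum of independent costs, one for each arm. By Lemmas 4 and 1(c), the sum has mean $O(p\sum_j\phi_B(h_j))=O(pB)$. By Lemma 1(d) and Property 1, every term is at most some $w$ with $w\ell_k=O(\phi_B(h_k))=O(pB)$.

For large $D$, Proposition 2 shows that the cost exceeds $DpB$ with probability at most $e^{-\ell_k}$. Each level has at most three sweeps. The probability of a cutoff is therefore at most $4\eta+2\eta$.

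In an actual run, a sweep has at most $DpB/4^k$ survivors, so Select makes $O(pB)$ expected pulls. Measure makes $O(h_k)$ pulls. A step thus costs $O(\phi_B(h_k))$, and the steps of an epoch cost $O(B)$ together. Improve$(1)$ also costs $O(B)$.

In Verify, we have $\ln r\le\ell_k$ and $4^k(\ell_k+\Lambda)\le B$. So the measurement costs $O(B)$, and by Lemma 1(d) and the choice of $k'$, so does any one arm. The abandonment rule then bounds the whole pass by $O(B)$. ∎

Let $R$ be the value of $r$ when the epochs with $B\le H/16$ are over, or when the run ends if that is earlier.

**Lemma 6.** $H\cdot\mathbb E\ln R=O(\Psi)$.

*Proof.* There are at most $L=1+\log_2\frac1\Delta$ such epochs. Put $m=H\Delta^2$. If $m<8$, then $H\ln R\le8\Delta^{-2}\ln(L+1)=O(\Psi)$. So assume $m\ge8$.

Consider a verification with $B\le H/16$ and accurate $\theta$. Call a suboptimal arm $i$ *cheap* if it is dropped after fewer than $\Delta_i^{-2}/4$ pulls. An arm $i\in G_l$ is cheap with probability at most $2\gamma$. For $l\ge k$ this follows from (2). For $l<k$ it follows from Lemma 1(a), because level $l$ alone takes at least $4^l\ge\Delta_i^{-2}/4$ pulls.

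Give each suboptimal arm the weight $\Delta_i^{-2}$, and suppose that $r$ increases. The champion and the rival have total weight at most $2\Delta^{-2}\le H/4$. The dropped arms that are not cheap have total weight at most $4B\le H/4$. So the cheap arms have total weight at least $H/2$. After multiplying the weights by $\Delta^2$, Proposition 2 bounds the probability of this by $(4e\gamma)^{m/2}\le r^{-m}$.

Once $r\ge L^{1/m}$, an accurate verification therefore increases $r$ with probability at most $1/L$. Hence
$$\mathbb ER\le\lceil L^{1/m}\rceil+1+\mathbb EX\le4L^{1/m}.$$
By Jensen's inequality, $H\,\mathbb E\ln R\le H\ln4+\Delta^{-2}\ln L=O(\Psi)$. ∎

An epoch is *ripe* if at its start $B\ge A(\Psi+Hx+H\ln r)$, where $x$ is the number of mistakes so far.

**Lemma 7.** *For a sufficiently large absolute constant $A$, a ripe epoch ends the uncut run with conditional probability at least $1-2^{-11}$.*

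*Proof.* Condition on the history at the start of the epoch, and write $\phi=\phi_B$. Let $K$ be the least level with $\varepsilon_K\le\Delta/8$. Then $4^K(\ell_K+\Lambda)=O(\Psi)$.

**Part 1: the loop is unlikely to end below level $K$.** Suppose the epoch starts at level $k_0<K$. All sums in this part range over the steps of this epoch at levels $k<K$. Write $p_k$ and $Z_k$ for their rates and counts, and let $g_k=\sqrt{B4^k\ell_k}$.

If a step increases the profile, then $h_k<64\cdot4^kZ_k/p_k$ or $h_k<64\cdot4^k\ell_k/p_k$. In the second case, $p_k\ge h_k/B$ gives $h_k<8g_k$. Therefore
$$h_{k+1}\le\max\{h_k/4,\ 512\cdot4^kZ_k/p_k,\ 64g_k\}.$$
We use this bound when the call to Improve is successful, and $h_{k+1}\le8h_k$ otherwise. Put $U=\sum\phi(h_{k+1})$ and
$$V=8\sum_{\text{unsuccessful}}\phi(h_k)+512\sum_{\text{successful}}\phi(4^kZ_k/p_k)+64\sum\phi(g_k).$$
By (1), $U\le0.6(U+\phi(h_{k_0}))+V$, so $U\le1.5\phi(h_{k_0})+2.5V$. If the loop ends below $K$, Property 1 gives
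$$B/9<S\le2.5B/128+2.5V+4^K\Lambda.$$
For large $A$ the last term is at most $B/100$, which forces $V>B/32$. We now bound the expectations of the three sums in $V$.

*First sum.* There is a mistake between any two captures, so the expected number of captures is at most 2. When $p_k<1$, we have $\phi(h_k)/p_k\le\eta^5B$. Since $\sum\phi(h_k)\le B$, Lemma 3 gives
$$\mathbb E\sum_{\text{unsuccessful}}\phi(h_k)\le4\eta B+\frac{2}{\eta^4}\cdot\eta^5B\cdot2=8\eta B.$$

*Third sum.* We have $g_k\le2^{k-K}g_K$ and $g_K=O(B/\sqrt A)$. By (1), $\sum_{k<K}\phi(g_k)=O(BA^{-1/4})$.

*Second sum.* After a successful call, Lemma 1(b) shows that $4^kZ_k/p_k$ has conditional mean at most $4^k+O(u_k)\le g_k+O(u_k)$. By concavity, subadditivity and Lemma 2, this sum also has expectation $O(BA^{-1/4})$.

By Markov's inequality, the loop ends below $K$ with probability at most $2048\eta+O(A^{-1/4})$.

**Part 2: at a level $k\ge K$, the champion is likely to be returned.** Except with probability $8\eta$, the epoch contains no mistake and Improve$(1)$ is successful. In that case $a=*$, because $6\varepsilon_k<\Delta$. Condition on such a history up to the measurement in Verify. Every suboptimal arm then has $\mu_i\le\theta-4\varepsilon_k$.

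Such an arm passes each extra test with probability at most $\gamma$. If it reaches these tests, they cost $O(4^k\ln\frac1\gamma)$ expected pulls. It passes the last one with probability at most $e^{-2B/4^k}$. By Lemma 1(b), the expected number of rivals is
$$O\big(H4^{-k}e^{-2B/4^k}\big)=O(H/B)=O(1/A).$$
By the same lemma, the expected number of pulls on all suboptimal arms is
$$O\Big(\sum_{j\le k}u_j\big(\ln(e+B/h_j)+\ln\tfrac1\gamma\big)\Big).$$
Every nonempty $G_l$ has $l\le k$, and $h_j\ge8^{-|j-l|}h_l$. Lemma 4 therefore gives
$$\sum_{j\le k}u_j\ln(e+B/h_j)=O\Big(\sum_lH_l\ln(e+B/h_l)\Big)=O\Big(\sum_l\phi(H_l)+Hx\Big).$$
By Lemma 2, the expected number of pulls is $O(\sqrt{B\Psi}+H(x+\Lambda+\ln r))=O(B/\sqrt A)$. By Markov's inequality, Verify returns $a$ except with probability $O(A^{-1/2})$.

The total failure probability is at most $2056\eta+O(A^{-1/4})$, which is below $2^{-11}$ for large $A$. ∎

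*Proof of the resource bounds in Theorem 2.* At most $16B/H$ epochs have budgets strictly between $H/16$ and $B$. So an epoch with budget $B$ starts with $r\le R+16B/H$, and hence $\ln r\le\ln R+4\sqrt{B/H}$. If the epoch is not ripe, then
$$B<A(\Psi+HX+H\ln R)+4A\sqrt{BH}.$$
Now treat $A$ as a fixed constant. The inequality gives $B=O(\Psi+HX+H\ln R)$. Budgets grow geometrically, so by Lemma 6 the budgets of the unripe epochs have expected sum $O(\Psi)$.

Let $T_N$ be the expected sum of the budgets of those among the first $N$ epochs that occur. The first budget is $O(n\Lambda)=O(\Psi)$. Each later budget is 1024 times that of an epoch that did not end the run. By Lemma 7,
$$T_N\le O(\Psi)+1024\cdot2^{-11}\,T_N.$$
Thus $T_N=O(\Psi)$ for all $N$, and a run ends almost surely.

Runs are independent, and each is cut off with probability at most $\frac12$. So the budgets of all runs have expected sum $O(\Psi)$. Lemma 5 now gives the bound on pulls.

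A run makes $O(1)$ passes per level, and $4^k\Lambda\le B$. By Jensen's inequality and (3), the expected number of passes is $O(\log\frac n\Delta)$. The $k$ bits of the profile and all other registers, including those of Select, fit in $O(\log B)$ bits. Jensen's inequality and (3) give the memory bound as well. ∎

## Appendix B. Proof of Theorem 3

Call one execution of Lines 2–4 an epoch. As in Property 1, we always have $S'\le B$, and $S'\le B/128$ at the start of an epoch. Hence there are at most $\kappa$ epochs and at most $\kappa$ censuses, and all budgets sum to $O(n^{1.1}\Lambda)$.

Since $m_{j+1}\in\{2m_j,m_j/16\}$, we have $m_j\ge n^{0.96}$ and $\rho n\le n^{0.09}$. Every level $j$ served by a census satisfies $2^\beta\le\rho m_j\le2^{6\beta}$. Stopping the counters therefore changes no decision. The counters occupy $O(\beta^2)=O(\log n)$ bits, which gives the memory bound.

**A good event.** Let $\mathcal G$ be the event that the following three statements hold.

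- (G1) Every fine measurement has error at most $\varepsilon_\kappa$.
- (G2) After Line 1, at most $n^{2/3}$ arms have mean above $\mu_a+2\varepsilon_\kappa$.
- (G3) Whenever Line 2 sets $h_{j+1}=h_j/4$, we have $M_j(a)\le m_j/16$. Whenever it sets $h_{j+1}=8h_j$, we have $M_{j-3}(a)\ge m_j/64$.

There are at most $n^2$ fine measurements, so (G1) fails with probability at most $2\delta^2n^{-2}$. Under (G1), statement (G2) holds if Line 1 selects one of the $\lfloor n^{2/3}\rfloor$ best arms. This fails with probability at most $\exp(-n^{1/6}/2)$.

Under (G1), the counter $Z_j$, if not stopped, includes every selected arm counted by $M_j(a)$. It includes only arms counted by $M_{j-3}(a)$. For a fixed value of $m_j$, a violation of (G3) thus requires one of two events:

- A binomial variable with mean above $\rho m_j/16$ is at most $\rho m_j/32$.
- A binomial variable with mean below $\rho m_j/64$ exceeds $\rho m_j/32$.

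By the multiplicative Chernoff bounds, each has probability $\exp(-\Omega(2^\beta))$. A census has at most $\beta^2$ possible pairs $(j,m_j)$. A union bound gives $\Pr(\mathcal G)\ge1-1/n$ for large $n$.

**Correctness.** A wrong answer requires that $*$ be dropped in Line 5. By (G1) and Lemma 1(a), this has probability at most $2\delta$.

**Number of epochs.** As long as $\mathcal G$ has not been violated, $\mu_a$ never decreases and the profile covers $a$. Say that Line 3 *works* if $*$ survives and Select succeeds. When $|\theta-\mu_a|\le\varepsilon_\kappa$, this has conditional probability at least $1-2\delta$. If Line 3 works and (G1) holds, the new champion has gap at most $\varepsilon_k+4\varepsilon_\kappa\le5\varepsilon_k$.

**Lemma 8.** *For a sufficiently large absolute constant $A$, the following holds on $\mathcal G$. If an epoch with $B\ge A\Psi$ ends at a level $k<\kappa$ and its Line 3 works, then the next epoch reaches level $\kappa$.*

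*Proof.* Let $a$ be the champion during Line 2 of this epoch. Suppose first that $\Delta_a\le32\varepsilon_k$. At any level $j<k$, the arms counted by $M_{j-3}(a)$ then have gap at most $40\varepsilon_j$.

If this epoch increases the profile at level $j$, then (G3) gives $M_{j-3}(a)\ge m_j/64\ge2$. At least half of these arms are suboptimal, so $h_{j+1}\le512\cdot4^jM_{j-3}(a)=O(u_j)$. Thus $h_{j+1}\le\max\{h_j/4,O(u_j)\}$ throughout the epoch. Summing as in Part 1 of Lemma 7, and using Lemma 2, we get
$$S'\le2.5B/128+O\Big(\sum_j\big(\phi_B(u_j)+\Lambda u_j\big)\Big)\le2.5B/128+O(B/\sqrt A)\le B/9.$$
This contradicts the fact that the loop ended below $\kappa$.

Hence $\Delta_a>32\varepsilon_k$. By (G2) and the monotonicity of $\mu_a$, at most $n^{2/3}$ arms have gap at most $13\varepsilon_k$. The new champion $a'$ has gap at most $5\varepsilon_k$. So $M_{j-3}(a')\le n^{2/3}<m_j/64$ for all $j\ge k$. By (G3), the profile only decreases in the next epoch. There $S'$ stays below $2.5/128$ times the new budget, and the loop reaches $\kappa$. ∎

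Let $e_0$ be the first epoch index whose budget is at least $A\Psi$. On $\mathcal G$, epoch $e_0+1+s$ occurs only if Line 3 fails in each of the $s$ epochs starting at $e_0$. This has probability at most $(2\delta)^s$. Using (3), and the worst-case bounds off $\mathcal G$, we conclude that the budgets have expected sum $O(\Psi)$ and that the expected number of epochs is $O(\log\frac2\Delta)$.

**Passes.** Every census except the last one in an epoch serves $\beta$ levels. Apart from censuses, an epoch makes $O(1)$ passes. The expected total is $O(\kappa/\beta+\log\frac2\Delta)$.

**Pulls.** All fine measurements together cost $O(\kappa\sqrt n\,4^\kappa(\ln n+\Lambda))=O(n\Lambda)$ in expectation. If a pass in Line 3 or Line 5 starts before any violation of $\mathcal G$, it costs $O(S')=O(B)$ in expectation, by Lemma 1(c) and Proposition 1. Given any history, it costs $O(n4^\kappa(\ln n+\Lambda))$ in expectation. There are at most $\kappa+1$ such passes, and $\Pr(\mathcal G^c)\le1/n$. The expected total is therefore $O(\Psi)$.

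**Giving up.** Let $F_\kappa$ be the event that the last execution of Line 3 starts with $|\theta-\mu_a|\le\varepsilon_\kappa$ and does not work. Then $\Pr(F_\kappa)\le2\delta$.

Suppose $\Delta\ge2^{-\kappa/2}$, so that $\Delta\ge8\varepsilon_\kappa$ for large $n$. On $\mathcal G\setminus F_\kappa$, the final champion has gap at most $5\varepsilon_\kappa$ and hence is $*$. To pass level $\kappa$ in Line 5, a suboptimal arm must exceed its mean by at least $\Delta/2$. This has probability at most
$$\exp(-4^\kappa\Delta^2/2)\le\exp(-2^\beta/2)\le n^{-2}.$$
A union bound over the arms, together with $\Pr(\mathcal G^c)\le1/n$, completes the proof. ∎
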